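# A short proof of the exclusion region theorem for optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Given an approximate solution of a smooth optimization problem with equality and bound constraints, Schichl, Markót and Neumaier compute an inclusion region and an exclusion region for its Karush–John points from hypernorm bounds on slopes. We give a short proof of their theorem. The active bounds are eliminated first, by a sign estimate. Both existence and exclusion then follow from one inequality on a face of the box, and the only external result needed is Brouwer's fixed point theorem.

The printed statement needs two corrections, which we justify by counterexamples. The existence claim requires the inclusion region to lie in the set where the bounds hold, and a sign rule must be adjusted when both lower and upper bounds are active. With these corrections, and with normalized multipliers, we prove the theorem with the original radii. One of the two slope tensors of the original construction turns out to be unnecessary, and omitting it can enlarge the exclusion region.

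**Keywords** global optimization · exclusion region · inclusion region · Karush–John conditions · monotonicity test · Krawczyk operator · hypernorm

**Mathematics Subject Classification** 65G20 · 65H20 · 90C26

## 1 Introduction

A rigorous branch and bound code can spend most of its time subdividing boxes next to a minimizer that it has already located (Du and Kearfott (1994)). A remedy is to certify two sets around the computed point: a small *inclusion region* that contains a solution of the optimality conditions, and a large *exclusion region* whose solutions all belong to the small one.

For square systems of equations, Schichl and Neumaier (2004) obtained such pairs from second order slopes, and Ponleitner and Schichl (2018) adapted their argument to systems with parameters. For optimization problems, the corresponding result is Theorem 5 of Schichl, Markót and Neumaier (2014). We call this paper SMN and use the numbering of the authors' manuscript.

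The proof in SMN, the only one we know, begins with a hypernorm version of the theorem for systems. It appends the active bounds to the optimality conditions as extra equations and computes the slopes of the enlarged system. It then constructs a block preconditioner and four auxiliary hypernorms, and identifies the resulting radii with the announced ones. Its last step is a sign estimate, showing that no solution leaves the active bounds.

We observe that the sign estimate does not depend on the earlier steps, and that most of them become unnecessary when it is done first. Every relevant solution then lies on one face of the box, so nothing else has to be estimated off that face. The enlarged system, the block preconditioner, the auxiliary hypernorms and the tensor of mixed slopes all disappear. What remains is short enough to prove directly, without a preliminary theorem for systems.

The ingredients are known. The sign estimate is that of SMN, corrected, and using a sign to pass to a face is the monotonicity test of interval optimization (Hansen (1980)). The fixed point map goes back to Krawczyk (1969). The quadratic majorant, and its use at the radius of a putative solution, are due to Schichl and Neumaier (2004). Deducing regularity of the preconditioner from a strict inequality is standard in verification methods (Rump (2010)). Our contribution is the reduction just described, together with the corrections.

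Section 2 recalls the prerequisites. Section 3 states the theorem, proves it and compares it with the printed version. Section 4 gives the counterexamples and an example of a larger exclusion region.

We consider the problem

$$
\min f(x)\quad\text{s.t.}\quad F(x)=0,\quad x\in\mathbf x=[\underline x,\overline x],\tag{1}
$$

where $f$ and $F$, with values in $\mathbb R$ and $\mathbb R^m$, are three times continuously differentiable on an open subset of $\mathbb R^n$ containing $\mathbf x$. Bounds may be infinite. Vector inequalities, strict or not, are componentwise, and $\mathrm{Id}$ is the identity matrix. For a third order tensor $\mathcal M$ we write $h^T\mathcal M$ for the matrix with entries $\sum_k h_k\mathcal M_{kij}$, and we define $C\cdot\mathcal M$ by $h^T(C\cdot\mathcal M)=C(h^T\mathcal M)$. First and second order **slopes** of a function $\phi$ with center $z$ are any matrices and tensors satisfying

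$$
\phi(x)=\phi(z)+\phi[z,x](x-z),\qquad \phi[z,x]=\phi'(z)+(x-z)^T\phi[z,z,x].\tag{2}
$$

**Definition 1** (Fischer (1974)) A **hypernorm** is a map $\nu:\mathbb R^k\to\mathbb R^r_+$ that vanishes only at $0$ and satisfies $\nu(\lambda h)=|\lambda|\nu(h)$ and $\nu(h+h')\le\nu(h)+\nu(h')$.

Norms and the componentwise absolute value are examples.

## 2 Prerequisites

We use the following classical result; see Ortega and Rheinboldt (2000, Section 6.3).

**Theorem 1** (Brouwer) *Every continuous map of a nonempty compact convex subset of $\mathbb R^k$ into itself has a fixed point.*

Collect the multipliers in $p=(w,\kappa)\in\mathbb R^m\times\mathbb R$, and put

$$
t=(x,p),\qquad L(t)=\kappa f(x)+w^TF(x),\qquad A(x)=\big(\nabla F(x),\ \nabla f(x)\big).
$$

Derivatives of $L$ are taken with respect to $x$, so $\nabla L(t)=A(x)p$. Let $X=\mathbf x\times\mathbb R^m\times\mathbb R_+$.

**Definition 2** A **KJ–point** of (1) is a point $t\in X$ with $F(x)=0$, $p^Tp=1$, and, for $k=1,\dots,n$,

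$$
\nabla_kL(t)>0\ \Rightarrow\ x_k=\underline x_k,\qquad \nabla_kL(t)<0\ \Rightarrow\ x_k=\overline x_k.\tag{3}
$$

These are the Karush–John conditions, with the normalization of the multipliers used in SMN (32).

## 3 Exclusion regions for optimization problems

Fix a center $u=(z,\tilde p)$, in practice an approximate KJ–point. Split $\{1,\dots,n\}$ into an active set $I$ and an inactive set $J$. For $i\in I$ we require

$$
\delta_i:=\nabla_iL(u)\ne0,\qquad \varepsilon_i:=\operatorname{sign}\delta_i,\qquad
z_i=\begin{cases}\underline x_i&\text{if }\varepsilon_i=1,\\ \overline x_i&\text{if }\varepsilon_i=-1.\end{cases}
$$

We order the coordinates as $t=(\bar t,x_I)$ with $\bar t=(x_J,p)$, and abbreviate

$$
d=x-z,\qquad q=p-\tilde p,\qquad \bar h=(d_J,q),\qquad h=t-u=(\bar h,d_I).
$$

The **face** and the **reduced system** are

$$
\Phi:=\{t\mid x_I=z_I\},\qquad g(t):=\big(\nabla_JL(t),\ F(x),\ p^Tp-1\big).
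$$

Let $H(t)$ and $\mathcal H(t)$ be first and second order slopes at $x$, with center $z$, of the map $\nabla L(\cdot,p)$. Since $L$ is linear in $p$, (2) gives

$$
\nabla L(t)=\nabla L(u)+A(z)q+H(t)d,\qquad H(t)=\nabla^2L(u)+\nabla^2L(z,q)+d^T\mathcal H(t).\tag{4}
$$

For $d_I=0$, we combine (4), formula (2) for $F$, and $p^Tp=\tilde p^T\tilde p+2\tilde p^Tq+q^Tq$ to get

$$
g(t)=g(u)+C'\bar h+\big(h^T\mathcal Q(t)\big)\bar h\qquad(t\in\Phi),\tag{5}
$$

where

$$
C'=\begin{pmatrix}\nabla^2_{JJ}L(u)&A(z)_{J:}\\ \nabla_JF(z)^T&0\\0&2\tilde p^T\end{pmatrix},\qquad
h^T\mathcal Q(t)=\begin{pmatrix}\big(\nabla^2L(z,q)+d^T\mathcal H(t)\big)_{JJ}&0\\ \big(d^TF[z,z,x]\big)_{:J}&0\\0&q^T\end{pmatrix}.
$$

The last formula, read as a linear function of $(d,q)$ for fixed $t$, defines the tensor $\mathcal Q(t)$. Let $C$ be a square matrix, in practice an approximate inverse of $C'$. Then $C\cdot\mathcal Q$ is the tensor $\widetilde{\mathcal B}$ of SMN (35).

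Choose hypernorms $\nu_1$ for $\bar h$ and $\nu_0$ for $d_I$, and put $\xi(h)=(\nu_1(\bar h),\nu_0(d_I))$. Let $\nu_2,\nu_3$ be compatible hypernorms and $\nu_0^*,\nu_1^*$ dual ones. This means that, for all arguments of matching size,

$$
\nu_1(Mk)\le\nu_2(M)\nu_1(k),\qquad
\nu_1\big((h^T\mathcal M)k\big)\le\big(\xi(h)^T\nu_3(\mathcal M)\big)\nu_1(k),\qquad
|c^Tk|\le\nu_l^*(c)^T\nu_l(k).
$$

Fix a set $S\subseteq X$ and a vector $v=(v_M,v_I)>0$, partitioned like $\xi$. We need bounds

$$
\bar b\ge\nu_1\big(Cg(u)\big),\qquad B_0\ge\nu_2(CC'-\mathrm{Id}),\qquad
\mathcal B\ge\nu_3\big(C\cdot\mathcal Q(t)\big)\quad(t\in S\cap\Phi),\tag{6}
$$

with $\mathcal B\ge 0$, and vectors

$$
\omega:=v_M-B_0v_M,\qquad a\ge\big((v_M,0)^T\mathcal B\big)v_M.\tag{7}
$$

Put $P(\lambda):=\lambda^2a-\lambda\omega+\bar b$ and $D_j:=\omega_j^2-4a_j\bar b_j$. If $\omega>0$ and $D>0$, define

$$
\lambda^i:=\max_j\frac{2\bar b_j}{\omega_j+\sqrt{D_j}},\qquad
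\lambda^e:=\min_j\frac{\omega_j+\sqrt{D_j}}{2a_j}.\tag{8}
$$

Here and below, a positive number divided by $0$ is $\infty$. The two fractions are the roots of $P_j$. Hence, if $\lambda^i<\lambda^e$,

$$
P(\lambda^i)\le0,\qquad P(\lambda)<0\quad\text{for }\lambda^i<\lambda<\lambda^e.\tag{9}
$$

For the active indices $i,j\in I$ put

$$
C_B(t):=\big(H(t)_{IJ},\ A(z)_{I:}\big),\qquad
N_{ij}(t):=\begin{cases}H_{ij}(t)&\text{if }\varepsilon_i\varepsilon_jH_{ij}(t)<0,\\0&\text{otherwise.}\end{cases}\tag{10}
$$

Finally, we need nonnegative bounds

$$
Y_i\ge\nu_1^*\big(C_B(t)_{i:}\big),\qquad Z_i\ge\nu_0^*\big(N(t)_{i:}\big)\qquad(t\in S,\ \xi(h)\le\lambda^ev),\tag{11}
$$

and we set

$$
\mu^e:=\min\Big(\lambda^e,\ \min_{i\in I}\frac{|\delta_i|}{Y_i^Tv_M+Z_i^Tv_I}\Big).\tag{12}
$$

**Theorem 2** *Let (6), (7) and (11) hold, and suppose that $\omega>0$, $D>0$ and $\lambda^i<\mu^e$. Put*

$$
R^i:=\{t\in\Phi\mid\nu_1(\bar h)\le\lambda^iv_M\},\qquad
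R^e:=\{t\in S\mid\xi(h)<\mu^ev,\ \ \underline x_J<x_J<\overline x_J\}.
$$

*(i) Every KJ–point in $R^e$ lies in $R^i$.*

*(ii) If $R^i\subseteq S$, then $R^i$ contains a KJ–point.*

*Proof* The formula $\|h\|:=\max_j\xi(h)_j/v_j$ defines a norm, and $\|h\|\le\lambda$ means $\xi(h)\le\lambda v$. In particular, $R^i$ is a closed norm ball in $\Phi$.

*Reduction to the face.* Let $t\in S$ with $\|h\|<\mu^e$, and let $i\in I$. For $j\in I$ we have $d_j=\varepsilon_j|d_j|$, because $x\in\mathbf x$. So $\varepsilon_iH_{ij}d_j\ge\varepsilon_iN_{ij}d_j$, and (4), (11) and (12) give

$$
\varepsilon_i\nabla_iL(t)\ \ge\ |\delta_i|-|C_B(t)_{i:}\bar h|-|N(t)_{i:}d_I|\ \ge\ |\delta_i|-\|h\|\,(Y_i^Tv_M+Z_i^Tv_I)\ >\ 0.
$$

Therefore

$$
\text{for } t\in S \text{ with } \|h\|<\mu^e:\qquad (3)\text{ holds for all }k\in I\iff t\in\Phi.\tag{13}
$$

*The inequality on the face.* Let $t\in S\cap\Phi$ with $\|h\|\le\lambda$, so that $\xi(h)\le\lambda(v_M,0)$. By (5),

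$$
\bar h-Cg(t)=-Cg(u)-(CC'-\mathrm{Id})\bar h-\big(h^T(C\cdot\mathcal Q(t))\big)\bar h,
$$

and by (6) and (7),

$$
\nu_1\big(\bar h-Cg(t)\big)\le\bar b+\lambda B_0v_M+\lambda^2a=\lambda v_M+P(\lambda).\tag{14}
$$

*(i)* A KJ–point $t\in R^e$ lies in $\Phi$ by (13). It satisfies $g(t)=0$, since no bound with index in $J$ is attained. Take $\lambda=\|h\|$, so $\lambda<\lambda^e$. If $\lambda>\lambda^i$, then (14) and (9) give $\nu_1(\bar h)<\lambda v_M$, that is, $\|h\|<\lambda$, which is absurd. Hence $t\in R^i$.

*(ii)* By (14) and (9) with $\lambda=\lambda^i$, the continuous map $K(t):=(\bar t-Cg(t),\,z_I)$ sends $R^i$ into itself. Theorem 1 provides $t^*\in R^i$ with $Cg(t^*)=0$. The matrix $C$ is regular: otherwise $CC'k=0$ for some $k$ with $\|(k,0)\|=1$, and then $\nu_1(k)=\nu_1((CC'-\mathrm{Id})k)\le B_0v_M<v_M$, a contradiction. So $g(t^*)=0$. Since $t^*\in S\subseteq X$ and $\lambda^i<\mu^e$, (13) shows that $t^*$ is a KJ–point. □

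**Remark 1** Theorem 2 contains Theorem 5 of SMN, subject to the following two corrections.

- *Containment.* The hypothesis $R^i\subseteq S$ in (ii) is absent from the printed statement, and existence fails without it (Example 1). A hypothesis of this kind does appear in Theorem 2 of SMN and in Ponleitner and Schichl (2018, Theorem 4.3).
- *Signs.* SMN (42) has the test $H_{ij}<0$ in place of the test in (10). The two agree if the active bounds are all lower or all upper bounds. For mixed bounds the printed rule makes the theorem false (Example 2).

The other differences are conventions or strengthenings.

- SMN take $a=v^T(\mathcal Bv_M+\mathcal Tv_I)$, where $\mathcal T\ge0$ bounds a second tensor of mixed slopes. This choice satisfies (7), and for it (8) and (12) are their radii. Theorem 2 also allows equality in (7), which needs no $\mathcal T$.
- Our $S$ includes the ranges of the multipliers, and it is taken inside $X$. The interior of the SMN exclusion region $\{t\in S\mid\xi(h)\le\mu^ev\}$ is then contained in $R^e$. Our $R^e$ also covers points on the active face.
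- The condition $\omega>0$ is implicit in SMN. Their radii must satisfy $0\le\lambda^i<\lambda^e$, and $\sqrt{D_j}\le|\omega_j|$.
- For $J=\emptyset$, SMN have $m=0$ and set $\lambda^i=0$, $\lambda^e=\infty$. With the normalized center $\tilde p=1$, this case follows from (13) alone: $u$ is a KJ–point, and every KJ–point in $R^e$ has $x=z$ and $\kappa=1$.
- We use neither monotonicity of the hypernorms nor any regularity assumption on $C$.

For bound constrained problems the multiplier can be removed, as in Corollaries 3 and 4 of SMN. If the preconditioner is positive definite, Theorem 1 is not needed either.

**Corollary 1** *For $m=0$, Theorem 2 remains true if $\kappa$ is fixed at $1$ and deleted from the variables, so that $g=\nabla_Jf$. If, in addition to its hypotheses, $R^i\subseteq S$ and $k^TCk>0$ for all $k\ne0$, then every minimizer of $f$ over $R^i$ is a KJ–point.*

*Proof* Formulas (4) and (5) hold with $q$ and the normalization row deleted, and the proof of Theorem 2 is unchanged. If $x^*$ minimizes $f$ over the convex set $R^i$, then $K(x^*)\in R^i$ implies

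$$
0\le\nabla f(x^*)^T\big(K(x^*)-x^*\big)=-g(x^*)^TCg(x^*).
$$

So $g(x^*)=0$, and (13) applies. □

## 4 Examples

In all three examples $m=0$ and $C=(C')^{-1}$, so $B_0=0$. All hypernorms are componentwise absolute values.

*Example 1* Let $f(x)=-x^2/2$ on $[-\frac12,\frac12]$. The KJ–points have $\kappa=1$ and $x\in\{0,\pm\frac12\}$. Take $u=(0.1,1)$, $I=\emptyset$ and $v=(1,1)$. Then $g=(-\kappa x,\kappa^2-1)$ and

$$
C=\begin{pmatrix}-1&-0.05\\0&0.5\end{pmatrix},\qquad
h^T(C\cdot\mathcal Q)=\begin{pmatrix}q&-0.05\,q\\0&0.5\,q\end{pmatrix}.
$$

For every $S$ we may take $\bar b=(0.1,0)$ and $a=(1.05,0.5)$. This gives $D=(0.58,1)$ and $\lambda^i\approx0.114<\mu^e\approx0.839$.

The set $S=[0.05,0.25]\times[0,2]$ has $u$ in its interior but contains no KJ–point. So the containment hypothesis in (ii) cannot be omitted.

For $S=X$, the KJ–point $(\frac12,1)$ has $\|h\|=0.4$, which lies between $\lambda^i$ and $\mu^e$. So the inactive bounds must be kept out of $R^e$, as SMN do by passing to the interior.

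*Example 2* Let $f(x)=x_1-x_2+x_1x_2$ on $[0,2]\times[-2,0]$. Take $z=0$, $\tilde p=1$, $I=\{1,2\}$, $S=\mathbf x\times[0,2]$, $v_M=1$ and $v_I=(2,2)$. Then $R^i=\{u\}$ and

$$
\delta=\begin{pmatrix}1\\-1\end{pmatrix},\qquad H(t)=\begin{pmatrix}0&\kappa\\ \kappa&0\end{pmatrix},\qquad Y_1=Y_2=1.
$$

Since $H\ge0$ on $S$, the rule SMN (42) allows $Z_1=Z_2=0$ and yields $\mu^e=1$. But $x=(1,-1)$, $\kappa=1$ is a KJ–point in the interior of $S$ with $\|h\|=\frac12$, and it would be wrongly excluded. The rule (10) gives $Z_1=(0,2)$, $Z_2=(2,0)$ and $\mu^e=\frac15$.

*Example 3* For $c\ge1$, let $f(x)=\frac12x_1^2+3cx_2+cx_1x_2^2$ on $S=\mathbf x=[-1,1]\times[0,1]$. We apply Corollary 1 with $z=0$, $I=\{2\}$, $v=(1,1)$ and

$$
H(x)=\begin{pmatrix}1&cx_2\\2cx_2&0\end{pmatrix}.
$$

Here $\bar b=0$, $\mathcal Q=0$, $\delta_2=3c$, $Y_2=2c$ and $Z_2=0$. With the same slopes and the same $v$, the mixed entry $cx_2$ forces $a=c$ in SMN, and hence $\mu^e=1/c$. Condition (7) admits $a=0$, which gives $\mu^e=\frac32$. Thus, for every $c\ge1$, the origin is certified as the only KJ–point with $|x_1|<1$.
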